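\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sp}{Sp}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A Short Proof of the Concentration of the Resolvent\\ under Convex Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a $p\times n$ random matrix, $p=O(n)$, with independent columns of bounded mean, satisfying a dimension-free convex concentration inequality. We give a short, self-contained proof of Louart's theorem on the resolvent $Q^z=(zI_p-\frac1nXX^T)^{-1}$. For $n$ large and $z$ at a fixed distance from a deterministic set that contains the spectrum with exponentially high probability, $Q^z$ is linearly concentrated around its deterministic equivalent, at scale $O(1)$ for the nuclear norm. Its mean on that event is within $O(n^{-1/2})$ of the equivalent in Frobenius norm. The proof uses no expansion in powers of $X$ and no stability analysis of the self-consistent equation: the equivalent is shown to be exactly a mean resolvent, at a slightly shifted matrix argument.
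\end{abstract}

\section*{Introduction}

A $1$-Lipschitz function of a standard Gaussian vector has subgaussian fluctuations whose size does not depend on the dimension; see \cite{Led} for the theory built on this fact. Talagrand \cite{Tal} found that a vector $Z$ with independent entries in $[0,1]$ obeys an inequality of the same form,
\[
\PP\big(|f(Z)-\E f(Z)|\ge t\big)\le Ce^{-ct^2},
\]
provided that the $1$-Lipschitz function $f$ is also \emph{convex}. This restriction matters in random matrix theory, because the resolvent is not a convex function of the matrix. Guionnet and Zeitouni \cite{GZ} treated linear spectral statistics by means of differences of convex functions. Meckes and Szarek \cite{MS} treated traces of polynomials, and Adamczak \cite{Ada} quadratic forms.

Louart \cite{Lou} considered, for $X=(x_1,\dots,x_n)\in\cM_{p,n}$, the observables $\tr(AQ^z)$, where
\[
Q^z=(zI_p-W)^{-1},\qquad W=\frac1nXX^T .
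\]
With $\Sigma_i=\E[x_ix_i^T]$, the deterministic equivalent $\tilde Q^z$ of $Q^z$ is given by the system
\begin{equation}\label{eq:system}
\tilde\Lambda_i^z=\frac1n\tr(\Sigma_i\tilde Q^z),\qquad
\tilde Q^z=\big(zI_p-\Theta(\tilde\Lambda^z)\big)^{-1},\qquad
\text{where }\ \Theta(\Lambda)=\frac1n\sum_{j=1}^n\frac{\Sigma_j}{1-\Lambda_j}.
\end{equation}
The system can have several solutions. As usual we take the analytic branch that vanishes at $z=\infty$ (see Section~\ref{sec:first}). The purpose of this note is to give a short proof of the following result.

\begin{theorem}[Concentration of the resolvent]\label{thm:main}
Given $\gamma,K,C_0,c_0,\varepsilon>0$, there exist $C,c,n_0>0$ with the following property. Let $n\ge n_0$ and $\sigma\in(0,1]$, and let $X=(x_1,\dots,x_n)\in\cM_{p,n}$ be a random matrix such that:
\begin{itemize}
\item[(i)] $p\le\gamma n$;
\item[(ii)] $x_1,\dots,x_n$ are independent;
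\item[(iii)] $\|\E x_i\|\le K\sigma$ for all $i$;
\item[(iv)] for every convex $f:\cM_{p,n}\to\R$ that is $1$-Lipschitz for the Frobenius norm, and all $t>0$,
\[
\PP\big(|f(X)-\E f(X)|\ge t\big)\le C_0e^{-c_0(t/\sigma)^2}.
\]
\end{itemize}
Let $S\subset\R$ be a deterministic closed set such that the event $\cA=\{\Sp(W)\subset S\}$ satisfies $\PP(\cA^c)\le C_0e^{-c_0n}$. Then $\tilde Q^z$ is well defined for every $z\in\CC$ with $d(z,S)\ge\varepsilon$. For such $z$, every deterministic matrix $A$ with $\|A\|\le1$ and all $t>0$,\footnote{Outcomes for which $Q^z$ does not exist lie in $\cA^c$ and may be counted in the event of \eqref{eq:tail}.}
\begin{gather}
\PP\Big(\big|\tr\big(A(Q^z-\tilde Q^z)\big)\big|\ge t\Big)\le Ce^{-c(t/\sigma)^2}+Ce^{-cn},\label{eq:tail}\\
\big\|\E[Q^z\mid\cA]-\tilde Q^z\big\|_F\le\frac C{\sqrt n}.\label{eq:mean}
\end{gather}
\end{theorem}

The set $S$ covers both ways in which \cite{Lou} separates $z$ from the spectrum. If $d(z,\Sp(W))\ge\varepsilon$ almost surely, as in \cite[Theorem 0.1]{Lou}, take $S=\{\lambda\in\R:|\lambda-z|\ge\varepsilon\}$; the conditioning in \eqref{eq:mean} then disappears. If $z$ is only at distance $\varepsilon$ from the \emph{expected} eigenvalues, as in \cite[Section 4]{Lou}, take for $S$ their closed $\varepsilon/2$-neighbourhood. Proposition~\ref{pro:eig} shows that this second choice is always admissible.

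For $\sigma=1$, hypotheses (i)--(iv) are Assumptions 4.1--4.4 of \cite{Lou}, under which the proof there is carried out (we only need convex test functions rather than quasi-convex ones). The statement printed in the introduction of \cite{Lou} allows means of size $K\sqrt n$, an arbitrary $\sigma$ and every $n$. In that generality it is false, and Appendix~\ref{app:examples} gives a counterexample to each of these extensions.\footnote{A footnote of \cite{Lou} also announces, without proof, a variant with large means and finitely many column laws. That variant is not treated here.}

In \cite{Lou}, the resolvent is expanded in a series, each term is controlled by the theorem of \cite{MS}, and the observable diameters are summed. A leave-one-out computation then gives a first deterministic equivalent. The passage from it to the solution of \eqref{eq:system} is imported from \cite{LC21}, as is the localisation of the spectrum. A later version \cite{Lou2} of that paper proves moment bounds under weaker hypotheses, for $z$ in compact subsets of $\CC\setminus\R_+$, by combining leave-one-out identities with the stability of \eqref{eq:system}. Estimates near the real axis are obtained in \cite{Cho} under Lipschitz concentration, and in \cite{FMPW,MM} for columns with a common covariance.

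Our main simplification is to remove the stability analysis. The leave-one-out computation is no harder for $(zI_p+B-W)^{-1}$, with $B$ a small deterministic matrix, than for $Q^z$. Its error is small and holomorphic in $B$, so it has a small derivative, and Banach's fixed point theorem provides a $B$ that cancels it exactly. For bounded $z$ away from $S$, and a suitable event $\cB$ of high probability, this gives
\[
\tilde Q^z=\E\big[(zI_p+B_z-W)^{-1}\,\big|\,\cB\big],\qquad \|B_z\|_F\le C/\sqrt n .
\]
The existence of $\tilde Q^z$ and the bound \eqref{eq:mean} follow together, and real $z$ in a gap of the spectrum needs no special treatment. This reverses a device of Haagerup and Thorbj{\o}rnsen \cite{HT}, who write the mean resolvent as the deterministic solution at a shifted matrix argument. Their direction needs the regularity of the deterministic solution, whereas ours needs only that of the random resolvent, which is immediate. Matrix arguments are also used in \cite{Lou2}, for other purposes.

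The remaining tools are known. The fluctuations are controlled by adding a multiple of $\tr W$ to make the observable convex, an idea from \cite[Appendix B]{Lou}, where it is attributed to \cite{LC18}. We combine it with the extension of a function by its tangent planes, as in \cite{MS,Ada}. A second-order resolvent identity is then enough, and the event $\cB$ need not be convex. The leave-one-out method is classical \cite{SB}.

We first draw some elementary consequences of convex concentration (\textbf{Section 1}) and then prove the theorem (\textbf{Section 2}). The appendices, which this proof does not use, contain the concentration of the individual eigenvalues (\textbf{Appendix A}) and the counterexamples (\textbf{Appendix B}).

\section{Notation and first properties}\label{sec:first}

We write $\cM_{p,n}$ for the real $p\times n$ matrices, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The $p\times p$ matrices $A,B,M$ below may be complex. Hypotheses (i)--(iv) are in force and $n$ is large. The constants $C,c>0$ may change from line to line and depend only on $\gamma,K,C_0,c_0,\varepsilon$. Set
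\[
Y=(y_1,\dots,y_n)=X/\sqrt n,\qquad W=YY^T,\qquad W_{-i}=W-y_iy_i^T .
\]

Applying (iv) to linear forms and using (iii), we get, for every unit vector $u\in\R^p$,
\begin{equation}\label{eq:linear}
\PP(|u^Tx_i|\ge t)\le Ce^{-ct^2},\qquad \|\Sigma_i\|\le C\sigma^2 .
\end{equation}
Moreover $\|\E X\|\le K\sqrt n$, and $\|X-\E X\|\le2\max u^T(X-\E X)v$, where $u,v$ range over $\frac14$-nets of the two unit spheres, with at most $9^{p+n}$ pairs. A union bound gives a constant $\kappa$ such that
\begin{equation}\label{eq:norm}
\PP(\|W\|>s)\le Ce^{-cns}\qquad\text{for all } s\ge\kappa .
\end{equation}

We can now specify the branch in \eqref{eq:system}. On the polydisc $\|\Lambda\|_\infty\le\frac12$, the map $\Lambda\mapsto\big(\frac1n\tr(\Sigma_i(zI_p-\Theta(\Lambda))^{-1})\big)_{i\le n}$ has size $O(|z|^{-1})$ and Lipschitz constant $O(|z|^{-2})$ as $z\to\infty$. So there is a constant $r$ such that, for $|z|>r$, the system has exactly one solution $\tilde\Lambda^z$ in this polydisc. This solution is holomorphic in $z$, and $\tilde\Lambda^z$ and $\tilde Q^z$ vanish at infinity. For other $z$, they are defined by analytic continuation along the vertical half-line that joins $z$ to infinity without crossing the real axis.\footnote{On $\CC\setminus\R_+$ this is the usual solution of Stieltjes type \cite[Theorems 1.1 and 1.2]{Lou2}, since that solution is holomorphic and vanishes at infinity. We do not use this fact: the continuation is constructed in Proposition~\ref{pro:shift}.}

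\begin{lemma}[Extension by tangent planes]\label{lem:ext}
Let $G$ be any nonempty subset of a Euclidean space and let $f:G\to\R$. Suppose that for each $x\in G$ there is a vector $v_x$ with $\|v_x\|\le L$ and $f(x')\ge f(x)+\langle v_x,x'-x\rangle$ for all $x'\in G$. Then $f$ extends to a convex $L$-Lipschitz function on the whole space.
\end{lemma}

\begin{proof}
Take $x'\mapsto\sup_{x\in G}\big(f(x)+\langle v_x,x'-x\rangle\big)$.
\end{proof}

The next lemma is the only part of the Hanson--Wright inequality that we need. The argument is that of \cite{Ada}.

\begin{lemma}\label{lem:quad}
For every deterministic $M$, we have $\E|x_i^TMx_i-\tr(\Sigma_iM)|^2\le C\sigma^4\|M\|_F^2$.
\end{lemma}

\begin{proof}
By scaling, assume $\sigma=1$. After symmetrising $M$ and splitting it into real and imaginary, then positive and negative parts, we may assume that it is real, positive semidefinite, and that $\|M\|_F=1$. The function $x\mapsto\|Mx\|$ is convex and $1$-Lipschitz, and $\E\|Mx_i\|^2\le C$. Hence $\PP(\|Mx_i\|>s)\le Ce^{-cs^2}$ for all $s>0$. By Lemma~\ref{lem:ext}, $x^TMx$ agrees on $\{\|Mx\|\le s\}$ with a convex $2s$-Lipschitz function. For an independent copy $x_i'$ of $x_i$, we therefore have
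\[
\PP\big(|x_i^TMx_i-x_i'^TMx_i'|\ge t\big)\le Ce^{-cs^2}+Ce^{-ct^2/s^2}.
\]
Take $s=\sqrt t$ and integrate against $t\,dt$.
\end{proof}

\section{The resolvent of the sample covariance matrix}

\subsection{A good event and the domain of the resolvent}

We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/4$ and $S_0=S\cap[0,\kappa]$, and define
\[
\cB=\{\Sp(W)\subset S_0\}\cap\bigcap_{i=1}^n\big\{\Sp(W_{-i})\subset S_0+[-\delta,\delta]\big\}\ \subset\ \cA .
\]

\begin{lemma}\label{lem:event}
$\PP(\cB^c)\le Ce^{-cn}$.
\end{lemma}

\begin{proof}
By \eqref{eq:norm}, $\Sp(W)\subset S_0$ with probability at least $1-Ce^{-cn}$. Let $\lambda$ be an eigenvalue of $W_{-i}$ farthest from $S_0$ and let $u$ be a unit eigenvector for it, both chosen as functions of $W_{-i}$. When $\Sp(W)\subset S_0$,
\[
d(\lambda,S_0)\le\|(W-\lambda I_p)u\|=\|y_i\|\,|y_i^Tu|\le\sqrt{\kappa/n}\;|x_i^Tu| .
\]
Since $u$ is independent of $x_i$, \eqref{eq:linear} shows that the right-hand side exceeds $\delta$ with probability at most $Ce^{-cn}$. Sum over $i$.
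\end{proof}

We write $\PP_\cB$ and $\E_\cB$ for probability and expectation given $\cB$, and $\|\xi\|_{L^2}=(\E_\cB|\xi|^2)^{1/2}$. As $n$ is large, $\PP_\cB\le2\PP$.

Conditioning destroys the independence of the columns, but we only need the following consequence of it. Let $M$ be a function of $(x_j)_{j\ne i}$ with $\|M\|_F\le1$ on $\cB$, and let $\xi=y_i^TMy_i-\frac1n\tr(\Sigma_iM)$. Then
\begin{equation}\label{eq:quad}
\|\xi\|_{L^2}\le C\sigma^2n^{-1},\qquad |\E_\cB\,\xi|\le C\sigma^2n^{-3/2}.
\end{equation}
Indeed, replace $M$ by $0$ wherever it is undefined or $\|M\|_F>1$. It remains independent of $x_i$, so $\E\xi=0$, and $\E|\xi|^2\le C\sigma^4n^{-2}$ by Lemma~\ref{lem:quad}. This gives the first bound. The second follows from $|\E_\cB\,\xi|\le2|\E[\xi\mathbf 1_{\cB^c}]|$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:event}.

For deterministic $z$ and $B$ such that
\begin{equation}\label{eq:domain}
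d(z,S_0)>3\delta,\qquad\|B\|_F<\delta,
\end{equation}
we set $Z=zI_p+B$ and
\[
Q=(Z-W)^{-1},\qquad Q_{-i}=(Z-W_{-i})^{-1},\qquad R=R(z,B)=\E_\cB\,Q,\qquad \Lambda_i=\frac1n\tr(\Sigma_iR).
\]
On $\cB$ we have $\|Q\|,\|Q_{-i}\|\le1/\delta$. In particular $R$ and $\Lambda$ are holomorphic in $(z,B)$. The next two propositions hold uniformly on the domain \eqref{eq:domain}.

\subsection{Linear concentration of the resolvent}

\begin{proposition}\label{pro:conc}
If $\|A\|\le1$, then $\PP_\cB\big(|\tr(A(Q-R))|\ge t\big)\le Ce^{-c(t/\sigma)^2}$ for all $t>0$.
\end{proposition}

\begin{proof}
It suffices to treat $f(Y)=\Re\tr(AQ)$. Write $\cB=\{Y\in G\}$, with $G\subset\cM_{p,n}$ the set of matrices satisfying the spectral conditions that define $\cB$. Take $Y$ and $Y'=Y+H$ in $G$, with resolvents $Q$ and $Q'$, and put
\[
D=Y'Y'^T-YY^T=(YH^T+HY^T)+HH^T=Y'H^T+HY^T .
\]
The last expression gives $\|D\|_F\le2\sqrt\kappa\,\|H\|_F$. The identity $Q'=Q+QDQ+QDQDQ'$ then yields, for some constant $C_1$,
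\[
|f(Y')-f(Y)-\ell_Y(H)|\le C_1\|H\|_F^2,\qquad \ell_Y(H)=\Re\tr\big(AQ(YH^T+HY^T)Q\big).
\]
With $h(Y)=C_1\|Y\|_F^2$, it follows that
\[
(f+h)(Y')\ge(f+h)(Y)+\ell_Y(H)+2C_1\tr(Y^TH).
\]
The linear form in $H$ on the right has norm at most $C\|Y\|_F\le C\sqrt n$. So Lemma~\ref{lem:ext} applies on $G$ to $f+h$, and also to $h$, with $L=C\sqrt n$. Hence, on $\cB$, $f(Y)$ equals a difference $F$ of two convex $C$-Lipschitz functions of $X=\sqrt n\,Y$. By (iv),
\[
\PP_\cB\big(|f(Y)-\E F|\ge t\big)\le2\,\PP\big(|F-\E F|\ge t\big)\le Ce^{-c(t/\sigma)^2}.
\]
Integrating gives $|\E_\cB f(Y)-\E F|\le C\sigma$, so we may centre at $\E_\cB f(Y)$ after changing $C$ and $c$.
\end{proof}

\subsection{An approximate equation for the mean}

\begin{proposition}\label{pro:approx}
We have $|1-\Lambda_i|\ge c$ for all $i$, and
\[
\big\|(Z-\Theta(\Lambda))R-I_p\big\|_F\le C\sigma^2/\sqrt n .
\]
\end{proposition}

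\begin{proof}
We work on $\cB$. Fix $i$ and write $y=y_i$ and $g=1+y^TQy$, so that $|g|\le1+\kappa/\delta$. The identities $Q-Q_{-i}=Qyy^TQ_{-i}=Q_{-i}yy^TQ$ give
\begin{equation}\label{eq:schur}
y^TQ=g\,y^TQ_{-i},\qquad g\,(1-y^TQ_{-i}y)=1,\qquad Q-Q_{-i}=g\,Q_{-i}yy^TQ_{-i}.
\end{equation}
Thus $\tr(A(Q-Q_{-i}))=g\,y^TQ_{-i}AQ_{-i}y$ for every deterministic $A$. By \eqref{eq:quad} and $\|\Sigma_i\|_F\le C\sqrt n$,
\begin{equation}\label{eq:loo}
\big\|\tr(A(Q-Q_{-i}))\big\|_{L^2}\le C\|A\|_F/\sqrt n .
\end{equation}

All the errors will be values of the random linear form
\begin{align*}
\Delta(A)&=y^TQ_{-i}Ay-\tfrac1n\tr(\Sigma_iRA)\\
&=\Big(y^TQ_{-i}Ay-\tfrac1n\tr(\Sigma_iQ_{-i}A)\Big)+\tfrac1n\tr\big(A\Sigma_i(Q_{-i}-Q)\big)+\tfrac1n\tr\big(A\Sigma_i(Q-R)\big).
\end{align*}
Apply \eqref{eq:quad} to the first term, \eqref{eq:loo} to the second, and Proposition~\ref{pro:conc} to the third, which is centred. Since $\|A\Sigma_i\|\le\|A\Sigma_i\|_F\le C\sigma^2\|A\|_F$, we obtain
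\begin{equation}\label{eq:Delta}
\|\Delta(A)\|_{L^2}\le C\sigma^2n^{-1}\|A\|_F,\qquad|\E_\cB\,\Delta(A)|\le C\sigma^2n^{-3/2}\|A\|_F .
\end{equation}

The second identity of \eqref{eq:schur} reads $g(1-\Lambda_i)=1+g\Delta(I_p)$, and $\|\Delta(I_p)\|_{L^2}\le C/\sqrt n$. As $g$ is bounded and $n$ is large, taking expectations shows that $|1-\Lambda_i|\ge c$. With $\bar g=1/(1-\Lambda_i)$, the same identity gives
\[
g-\bar g=\bar g\,g\,\Delta(I_p),\qquad\|g-\bar g\|_{L^2}\le C/\sqrt n .
\]

Now let $\|A\|_F\le1$ and $m=\frac1n\tr(\Sigma_iRA)$. Then $|m|\le C/\sqrt n$, so the deterministic matrix $A'=A+\bar gmI_p$ satisfies $\|A'\|_F\le C$. By the first identity of \eqref{eq:schur},
\[
y^TQAy-\bar gm=g\Delta(A)+(g-\bar g)m=g\Delta(A')=\bar g\Delta(A')+(g-\bar g)\Delta(A').
\]
By \eqref{eq:Delta} and the Cauchy--Schwarz inequality, both terms on the right have mean $O(\sigma^2n^{-3/2})$. Sum over $i$, using $\sum_iy_iy_i^TQ=WQ=ZQ-I_p$:
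\[
\big|\tr\big((ZR-I_p-\Theta(\Lambda)R)A\big)\big|\le C\sigma^2/\sqrt n .
\]
It remains to take the supremum over $A$.
\end{proof}

\subsection{The deterministic equivalent as a mean resolvent}

For $|z|>\kappa+1$ we have $\|R\|\le(|z|-\kappa-1)^{-1}$. We may therefore enlarge the constant $r$ of Section~\ref{sec:first} so that $r>\kappa+1$ and $\|\Lambda(z,B)\|_\infty\le\frac12$ whenever $|z|>r$. Let
\[
\Omega=\{z\in\CC:\ d(z,S_0)>3\delta,\ |z|<3r\}.
\]

\begin{proposition}\label{pro:shift}
For every $z\in\Omega$, the matrix $\tilde Q^z$ is well defined, and $\tilde Q^z=R(z,B_z)$ for some deterministic $B_z$ with $\|B_z\|_F\le C\sigma^2/\sqrt n$.
\end{proposition}

\begin{proof}
For $z\in\Omega$ and $\|B\|_F<\delta$, define the following functions of $(z,B)$:
\[
T=zI_p-\Theta(\Lambda),\qquad E=(T+B)R-I_p,\qquad\Psi=ET .
\]
By Proposition~\ref{pro:approx} they are holomorphic, $\|T\|\le C$, and $\|E\|_F,\|\Psi\|_F\le C\sigma^2/\sqrt n$. Cauchy's estimate on discs of radius $\delta/2$ shows that the differential of $B\mapsto\Psi(z,B)$ has norm $O(n^{-1/2})$ on the ball $\|B\|_F\le\delta/2$. For $n$ large, this map is thus a $\frac12$-contraction of that ball into itself. Its fixed point $B_z$ satisfies the stated bound. It is holomorphic in $z$, being the uniform limit of the iterates started at $0$.

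At the fixed point we have $B=ET$, and therefore
\[
(I_p+E)\,TR=(T+B)R=I_p+E .
\]
Since $\|E\|<1$, this gives $TR=I_p$. In other words, $\Lambda(z,B_z)$ and $R(z,B_z)$ solve \eqref{eq:system} exactly.

On the annulus $r<|z|<3r$ this solution lies in the polydisc $\|\Lambda\|_\infty\le\frac12$, so it equals $\tilde\Lambda^z$. It therefore continues $\tilde\Lambda^z$ holomorphically to $\Omega\cup\{|z|>r\}$. This set contains the vertical half-lines used to define the branch, because $d(z,S_0)$ increases with $|\Im z|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The resolvent identity gives $\|R(z,0)-R(z,B)\|_F\le\delta^{-2}\|B\|_F$. By Proposition~\ref{pro:shift},
\begin{equation}\label{eq:bias}
\|\E_\cB\,Q^z-\tilde Q^z\|_F\le C\sigma^2/\sqrt n
\end{equation}
for $z\in\Omega$. The difference on the left is holomorphic for $|z|>r$ and vanishes at infinity, so the maximum principle extends \eqref{eq:bias} from the circle $|z|=2r$ to its exterior. Thus \eqref{eq:bias} holds whenever $d(z,S)\ge\varepsilon$.

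If $\|A\|\le1$, then $\|A\|_F\le\sqrt{\gamma n}$, and \eqref{eq:bias} gives $|\tr(A(\E_\cB\,Q^z-\tilde Q^z))|\le C\sigma$. Proposition~\ref{pro:conc} with $B=0$ and Lemma~\ref{lem:event} now yield \eqref{eq:tail}. Finally, $\|Q^z\|_F\le\sqrt p/\varepsilon$ on $\cA\supset\cB$, so
\[
\|\E[Q^z\mid\cA]-\E_\cB\,Q^z\|_F\le C\sqrt n\,\PP(\cB^c).
\]
Together with \eqref{eq:bias} and Lemma~\ref{lem:event}, this proves \eqref{eq:mean}.
\end{proof}

\appendix

\section{Concentration of the individual eigenvalues}

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $W$. The following proposition shows that any closed neighbourhood of fixed radius of $\{\E\lambda_1,\dots,\E\lambda_p\}$ can serve as $S$ in Theorem~\ref{thm:main}, after adjusting $C_0$ and $c_0$. It implies \cite[Lemma 4.1]{Lou}, which is quoted there from the Lipschitz setting. We give a full proof because an interior singular value is not a convex function of $X$, and the bounds obtained from convexity alone deteriorate with the index \cite{Mec}.

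\begin{proposition}\label{pro:eig}
Under (i)--(iv) with $\sigma\le1$, for every $\varepsilon>0$ there are constants $C,c>0$ such that
\[
\PP\Big(\max_k|\lambda_k-\E\lambda_k|>\varepsilon\Big)\le Ce^{-cn}.
\]
\end{proposition}

We use the bounded differences inequality \cite{McD}: if a function $\phi$ of $n$ independent variables changes by at most $1$ when one variable is changed, then $\PP(\pm(\phi-\E\phi)\ge u)\le e^{-2u^2/n}$ for $u\ge0$. Applied to the Hamming distance to a set $G_+$, it gives
\begin{equation}\label{eq:hamming}
\PP(X\in G_+)\,\PP(X\in G_-)\le e^{-\theta^2n}
\end{equation}
whenever every matrix of $G_+$ differs from every matrix of $G_-$ in at least $\theta n$ columns.

\begin{proof}
Fix $k$, $t\in\R$ and $\eta\in(0,\frac12]$. Constants may depend on $\eta$, but not on $k$ or $t$. For $J\subset\{1,\dots,n\}$, let $V_J=(y_j)_{j\in J}$. Obtain $H_J$ from $W-V_JV_J^T$ by adding $\eta$ to the eigenvalues that are at least $t$ and subtracting $\eta$ from the others. Then $H_J$ depends only on the columns outside $J$, and $M_J=(tI-H_J)^{-1}$ has norm at most $1/\eta$. Put $\Gamma_J=V_J^TM_JV_J$, and let $\bar\Gamma_J$ be its expectation over the columns in $J$.

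Fix the columns outside $J$ and a unit vector $v\in\R^J$. With $M_J^\pm$ the positive and negative parts of $M_J$, we have $v^T\Gamma_Jv=\phi_+^2-\phi_-^2$, where $\phi_\pm=\|(M_J^\pm)^{1/2}V_Jv\|$. These are convex $(\eta n)^{-1/2}$-Lipschitz functions of $(x_j)_{j\in J}$, with bounded means by \eqref{eq:norm}. So (iv) gives
\[
\PP\big(|v^T(\Gamma_J-\bar\Gamma_J)v|>\eta/4\big)\le Ce^{-c_1n},
\]
with $c_1>0$ independent of $J$ and $v$. Take a union bound over all $J$ with $|J|\le\theta n$ and all $v$ in a $\frac14$-net of the unit sphere of $\R^J$. There are at most $(9e/\theta)^{\theta n}$ pairs, which is less than $e^{c_1n/2}$ for a small constant $\theta>0$. Hence, with probability at least $1-Ce^{-cn}$, $X$ belongs to the set $G$ defined by
\[
\|W\|\le\kappa,\qquad\|\Gamma_J-\bar\Gamma_J\|\le\eta/2\quad\text{for all }|J|\le\theta n .
\]

Suppose that $X,X'\in G$ differ only in the columns of such a set $J$, and drop the index $J$. The two matrices have the same $H$ and $\bar\Gamma$, so $\Gamma-I\preceq\Gamma'-(1-\eta)I$. Let $N(\cdot)$ count positive eigenvalues. For $a>0$, Sylvester's law of inertia, applied to the two Schur complements of $\left(\begin{smallmatrix}H-tI&V\\V^T&-aI\end{smallmatrix}\right)$, gives
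\[
N(H+a^{-1}VV^T-tI)=N(H-tI)+N(\Gamma-aI).
\]
Using this with $a=1$ for $X$ and $a=1-\eta$ for $X'$, we find
\[
N(H+VV^T-tI)\le N\big(H+(1-\eta)^{-1}V'V'^T-tI\big).
\]
In spectral norm, $H+VV^T$ is within $\eta$ of $W$, and $H+(1-\eta)^{-1}V'V'^T$ is within $(1+2\kappa)\eta$ of $W'$. Set $s=t-(1+2\kappa)\eta$ and $b=(2+2\kappa)\eta$. We have shown that $\lambda_k(W)>s+b$ implies $\lambda_k(W')>s$.

So \eqref{eq:hamming} applies to $G_+=G\cap\{\lambda_k>s+b\}$ and $G_-=G\cap\{\lambda_k\le s\}$. As $t$ was arbitrary,
\[
\PP(\lambda_k>s+b)\,\PP(\lambda_k\le s)\le Ce^{-cn}\qquad\text{for all }s\in\R .
\]
Let $m$ be a median of $\lambda_k$. The choices $s=m$ and $s=m-2b$ give $\PP(|\lambda_k-m|>2b)\le Ce^{-cn}$. Since $\E\lambda_k^2\le C$ by \eqref{eq:norm}, it follows that $|\E\lambda_k-m|\le3b$ for $n$ large. Choose $\eta$ so that $5b\le\varepsilon$ and sum over $k$. Small $n$ is absorbed in $C$.
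\end{proof}

\section{Counterexamples for larger ranges of the parameters}\label{app:examples}

Each example satisfies the hypotheses printed in \cite[Theorem 0.1]{Lou}, but not its conclusion.

\paragraph{Means of size $\sqrt n$.} Take $p=n$, $X=\sqrt n\,I_n$, $\sigma=1$ and $z=-1$. Then $Q^z=-\frac12I_n$. The system \eqref{eq:system} reduces to $\tilde\Lambda_i^2=\tilde\Lambda_i+1$, and $\tilde Q^z=\frac{1-\sqrt5}2I_n$. So $\tr(Q^z-\tilde Q^z)$ is deterministic and of order $n$, and both \eqref{eq:tail} and \eqref{eq:mean} fail.

\paragraph{Large $\sigma$.} Multiply the columns of the previous example by independent uniform signs. They become centred, and the concentration hypothesis holds with $\sigma=\sqrt n$ by Talagrand's inequality. Neither $Q^z$ nor $\tilde Q^z$ changes, so both bounds still fail.

\paragraph{Small $\sigma$ with means of order one.} Take $p=1$, $x_1=\dots=x_n=1$ and $z=-1$. The concentration hypothesis holds for every $\sigma>0$. The value $Q^z=-\frac12$ does not solve \eqref{eq:system}, so $t_n=|Q^z-\tilde Q^z|>0$. Then \eqref{eq:tail} fails for $t=t_n$, $\sigma=t_n/n$ and $n$ large.

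\paragraph{Small $n$.} Take $n=p=1$, $x_1=1$ and $z=0$, which is at distance $1$ from the spectrum. The system reads $\tilde\Lambda=\tilde\Lambda-1$ and has no solution. The condition $n\ge n_0$ matters only near $\R_+$: if $d(z,\R_+)\ge\varepsilon$, then $Q^z$ and the Stieltjes transform $\tilde Q^z$ both have norm at most $1/\varepsilon$, and the two bounds hold for $n<n_0$ after enlarging $C$.

\end{document}
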